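# Hammerstein System Identification under Dependent and Feedback Inputs with a Balanced Nearest Neighbor Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—The nonlinear characteristic of a Hammerstein system with an unknown, absolutely summable impulse response is recovered up to an additive constant. The input need not be independent, stationary or mixing, and it may be generated by feedback. It must satisfy a two-sided local excitation condition, and its marginal laws must be dominated by a finite measure that integrates the characteristic. We select nearest neighbors so that their input histories cancel, and prove consistency at all excited continuity points. Suppose further that the characteristic is Lipschitz at the points of interest and has finite $p$-variation, that the tail sums of the impulse response decay with exponent $r$, and that the input conditions hold in a quantitative form. The minimax mean squared error is then of order $n^{-2/3}+n^{-2r}$ for $p<2$. For $p\ge2$ it is $n^{-2/(p+1)}+n^{-2r}$ up to a logarithmic factor.**

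***Index Terms*—Hammerstein system, nearest neighbor, dependent input, closed loop identification, discrepancy, minimax rate.**

## I. Introduction

Greblicki and Pawlak [1] showed that the nearest neighbor regression estimate recovers the nonlinearity of a Hammerstein system without any parametric knowledge of either subsystem. Their estimate converges at every continuity point in the support of the input. For a bounded, locally Lipschitz characteristic and an input density locally bounded away from zero, its mean squared error is $O(n^{-2/3})$. A weighted version is studied in [2], and kernel and series methods are reviewed in [3].

The results of [1] require independent and identically distributed (iid) inputs, since this is what makes the regression of the output on the current input equal to the characteristic. For a dependent stationary input the two functions are linked only by an integral equation, and [1, Sec. VII] leaves that case open. Linton and Mammen [4] solve an equation of this kind for a stationary mixing input, a smooth nonlinearity and parametric filters. Lin and Wong [5] give a pointwise consistent estimate, with a rate, for an input of unknown autocorrelation. We know of no earlier result that allows nonstationary and feedback inputs while leaving both the characteristic and an infinite impulse response nonparametric.

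In this paper the iid assumption is replaced by the excitation and domination conditions of Section II. We estimate the characteristic relative to its value at a reference point and obtain the following results.

- Consistency holds under the conditions of [1] on the impulse response and the number of neighbors. The characteristic needs only a first moment (Theorem 1).
- Under local Lipschitz and quantitative input conditions, the rate $n^{-2/3}$ survives if the characteristic has finite $p$-variation with $p<2$ and the impulse response has tail exponent $r\ge1/3$ (Theorem 2).
- No estimate attains this rate uniformly over the class if $p>2$ or $r<1/3$. We determine the minimax exponent for all $p$ and $r$ (Theorem 3).
- One modified estimate has the rate $n^{-2/3}$ both in the new setting and under the iid hypotheses of [1], imposed at the two points (Theorem 4).

The method draws on several known ideas. Choosing signs greedily to keep a potential small goes back to Spencer [6]. Such potentials are used on dyadic intervals in [7], and ours is built from the normal mixture of Robbins [8]. Discrepancy is reduced by discarding random points in [9], [10]. Balancing covariates instead of estimating assignment probabilities is familiar in causal inference [11], and acting so that a test martingale cannot grow is the principle of defensive forecasting [12]. Here the sign decides at which of two points the next neighbor is sought, so the law of the input never has to be learned.

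Section II states the problem and Section III the algorithm. Convergence and rates are treated in Sections IV and V, and examples in Section VI. The appendices contain the auxiliary lemmas and the lower bound constructions.

## II. The Identification Problem

The system is

$$Y_t=\sum_{j=0}^\infty\lambda_jm(U_{t-j})+\varepsilon_t,\qquad \lambda_0=1,\quad \sum_{j=0}^\infty|\lambda_j|<\infty, \tag{1}$$

where $m$ is a Borel function. We observe $(U_1,Y_1),\ldots,(U_n,Y_n)$ and take $n$ even.

In [1] the level of $m$ is fixed by the convention $Em(U_t)=0$, which is not available for nonstationary inputs. We therefore fix a reference point $v$ and estimate

$$\Delta=m(u)-m(v).$$

Under the common normalization $m(0)=0$, the choice $v=0$ gives $\Delta=m(u)$.

The signals are adapted to a filtration $\{\mathcal F_t\}$, and $P_t$ denotes the conditional law of $U_t$ given $\mathcal F_{t-1}$. The following assumptions hold throughout.

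**A1 (noise).** We have $E\{\varepsilon_t|\mathcal F_{t-1},U_t\}=0$ and $E\{\varepsilon_t^2|\mathcal F_{t-1},U_t\}\le\sigma^2$. Alternatively, as in [1], the noise is centered, uncorrelated, of variance at most $\sigma^2$, and independent of the input. In that case only the input need be adapted.

**A2 (domination).** There is a finite measure $\nu$ with $\int|m|\,d\nu<\infty$ such that $P\{U_t\in\cdot\}\le\nu$ for every integer $t$.

**A3 (excitation).** There are $h_0>0$, a finite nonatomic measure $\mu$ whose support contains $u$ and $v$, and $\mathcal F_{t-1}$-measurable variables $a_t\in[0,1]$ such that, almost surely,

$$a_t\,\mu(B)\le P_t(B)\le\mu(B) \tag{2}$$

for all Borel sets $B\subset A=[u-h_0,u+h_0]\cup[v-h_0,v+h_0]$.

The variables $a_t$ may often vanish. Only their time averages matter, through

$$\rho_n(\delta)=P\Big\{\min\Big(\sum_{t=1}^{n/2}a_t,\sum_{t=n/2+1}^{n}a_t\Big)<\delta n\Big\},\qquad 0<\delta\le\tfrac12 .$$

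An iid input with any density supported at $u$ and $v$, and with $E|m(U_t)|<\infty$, satisfies A2 and A3. One takes $\mu=\nu$ equal to its law and $a_t=1$, so that $\rho_n(\delta)=0$. The algorithm does not use $\mu$, $\nu$ or $a_t$.

## III. Identification Algorithm

### A. Selection of Neighbors

Fix an integer $k=k_n\le n/2$. For $z\in\{u,v\}$, let $R_z$ be the distance from $z$ to its $k$th nearest neighbor among $U_1,\ldots,U_{n/2}$, and put $B_z=[z-R_z,z+R_z]$.

The times $t=n/2+1,\ldots,n$ are scanned in order. Before looking at $U_t$ we choose a sign $s_t=\pm1$. The target is $z_t=u$ if $s_t=1$, and $z_t=v$ otherwise. Time $t$ is *selected* if $U_t\in B_{z_t}$ and fewer than $k$ times have been selected so far.

Put $w_t=s_t$ at selected times and $w_t=0$ at all others, and let $N=\sum_t|w_t|\le k$. The estimate is

$$\widehat\Delta=\frac2N\sum_tw_tY_t,\quad\text{truncated to }[-\log n,\log n], \tag{3}$$

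with $\widehat\Delta=0$ if $N=0$.

### B. Choice of Signs

Let $G(x)=1/2+\pi^{-1}\arctan x$. For $l\ge0$, let $\mathcal D_l$ be the partition of the line into the $2^l$ *cells* $\{x:(i-1)2^{-l}<G(x)\le i2^{-l}\}$. For a lag $j\ge1$, a function $g$ and a cell $I$, define

$$S_j(g)=\sum_tw_tg(U_{t-j}),\qquad S_{j,I}=S_j(\mathbb 1_I),\qquad N_{j,I}=\sum_t|w_t|\mathbb 1_I(U_{t-j}).$$

The imbalance of the selected histories is measured by

$$\Phi=\sum_{j=1}^{n/2}\sum_{l=0}^{k}\sum_{I\in\mathcal D_l}\frac{F_{k2^{-l}}(S_{j,I},N_{j,I})}{4^{l+1}j^2},\qquad F_c(x,y)=\sqrt{\frac{c}{c+y}}\exp\frac{x^2}{2(c+y)}. \tag{4}$$

During the scan, $\Phi$ is computed from the selections made so far.

**Balancing rule.** Evaluate $\Phi$ as if time $t$ were selected with sign $+1$, and again with sign $-1$. Let $s_t$ be the sign giving the smaller value, with $+1$ in case of a tie.

This sign depends only on $U_1,\ldots,U_{t-1}$. The comparison involves only the $(k+1)n/2$ terms with $U_{t-j}\in I$.

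For any choice of signs, let $D$ be the least number not smaller than $1$ such that

$$|S_{j,I}|\le D\sqrt{(1+l+\log j)(N_{j,I}+k2^{-l})} \tag{5}$$

for all $j\le n/2$, $l\ge0$ and $I\in\mathcal D_l$. Levels $l>k$ impose no restriction, because $S_{j,I}^2\le kN_{j,I}$. By Lemma 1 in Appendix A, the balancing rule gives $D\le2$ for every input sequence.

Unless stated otherwise, $\widehat\Delta$ uses the balancing rule. In Theorem 4 we also use signs obtained from independent fair coin tosses. These may be included in every $\mathcal F_t$ without affecting A1–A3.

## IV. Convergence

We begin with bounds that hold for both sign rules. Fix $\delta$, and let $k/n$ be small enough that radii $h_-(z)<h_+(z)\le h_0$ exist for $z=u,v$ with

$$\mu[z-h_-,z+h_-]=\frac kn,\qquad \mu[z-h_+,z+h_+]=\frac{2k}{\delta n}.$$

Define the events

$$\mathcal G=\{h_-(z)\le R_z\le h_+(z),\ z=u,v\},\qquad \mathcal E=\mathcal G\cap\{N\ge\delta k/2\}.$$

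Lemma 2 in Appendix A shows that

$$P(\mathcal E^c)\le\rho_n(\delta)+5e^{-\delta k/8}. \tag{6}$$

Write $\|X\|_q=(E\{|X|^q\mathbb 1_{\mathcal G}\})^{1/q}$. The event $\mathcal G$ belongs to $\mathcal F_{n/2}$, and on it $E\{|w_t|\,|\,\mathcal F_{t-1}\}\le2k/(\delta n)$. Hence, by A2,

$$\Big\|\sum_t|w_t|g(U_{t-j})\Big\|_1\le\frac k\delta\int g\,d\nu\qquad\text{for } g\ge0,\ j\ge1. \tag{7}$$

Put $\bar m=(m(u)+m(v))/2$, so that $m(z_t)=\bar m+s_t\Delta/2$. Then (1) gives $\sum_tw_tY_t=N\Delta/2+T_1+T_2+T_3$, where

$$T_1=\sum_tw_t[m(U_t)-m(z_t)],\qquad T_2=\sum_tw_t\varepsilon_t,\qquad T_3=\bar m\sum_tw_t+\sum_{j\ge1}\lambda_jS_j(m).$$

Once $\log n\ge|\Delta|$, truncation cannot increase the error. Therefore

$$|\widehat\Delta-\Delta|\le\frac4{\delta k}\big(|T_1|+|T_2|+|T_3|\big)\quad\text{on }\mathcal E. \tag{8}$$

Since $w_t$ is determined by the inputs up to time $t$ and the coins, either form of A1 applies to $T_2$. Together with (5) for $j=1$, $l=0$, this gives

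$$ET_2^2\le\sigma^2k,\qquad \Big|\sum_tw_t\Big|\le D\sqrt{2k}. \tag{9}$$

Call a point $z$ in the support of $\mu$ a *Lebesgue point* if

$$\int_{[z-h,z+h]}|m-m(z)|\,d\mu=o\big(\mu[z-h,z+h]\big)\quad\text{as }h\to0.$$

Every continuity point in the support is a Lebesgue point. So is $\mu$-almost every point when $m$ is $\mu$-integrable.

*Theorem 1:* Let A1–A3 hold, and let

$$\lim_{\delta\to0}\limsup_{n\to\infty}\rho_n(\delta)=0. \tag{10}$$

If $k_n\to\infty$, $k_n/n\to0$, and $u,v$ are Lebesgue points, then $\widehat\Delta\to m(u)-m(v)$ in probability.

*Proof:* Fix $\delta$. As $u$ and $v$ lie in the support of $\mu$, we have $h_+(z)\to0$. The upper bound in (2) then gives

$$\|T_1\|_1\le\frac n2\max_{z=u,v}\int_{|x-z|\le h_+(z)}|m(x)-m(z)|\,\mu(dx)=o(k).$$

By (9), $T_2$ and $\bar m\sum_tw_t$ are $O(\sqrt k)$ in mean.

Let $\eta>0$. Choose $J$ with $\sum_{j>J}|\lambda_j|\le\eta$. Choose also a function $g$, constant on the cells of one partition $\mathcal D_l$, with $\int|m-g|\,d\nu\le\eta$. This is possible because the cells generate the Borel sets. Now

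$$\sum_{j\ge1}\lambda_jS_j(m)=\sum_{j\le J}\lambda_jS_j(g)+\sum_{j\le J}\lambda_jS_j(m-g)+\sum_{j>J}\lambda_jS_j(m).$$

The first sum is $O(\sqrt k)$ by (5) and $D\le2$. By (7), the other two together have $\|\cdot\|_1$-norm at most

$$\frac{k\eta}{\delta}\Big(\sum_j|\lambda_j|+\int|m|\,d\nu\Big).$$

Since $\eta$ is arbitrary, (8) yields $E\{|\widehat\Delta-\Delta|\mathbb 1_{\mathcal E}\}\to0$. It remains to apply (6) and let $\delta\to0$. ■

*Remark 1:* For an iid input, (10) is automatic and almost every $v$ can serve as the reference point. Theorem 1 then recovers the characteristic, up to its level, under the hypotheses of [1, Theorem 1], with a first moment in place of the second.

*Remark 2:* If $\{a_t\}$ is stationary and $a_t>0$ almost surely, then (10) follows from the ergodic theorem.

## V. Convergence Rate

We now impose quantitative conditions, with $p\ge1$, $0<\gamma\le1$, and all other constants positive.

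**B1.** For $z=u,v$, we have $|m(x)-m(z)|\le\alpha|x-z|$ when $|x-z|\le h_0$, and $\mu[z-h,z+h]\ge\beta h$ when $h\le h_0$.

**B2.** We have $|m|\le M$, and $\sum_i|m(x_{i+1})-m(x_i)|^p\le M^p$ for every finite increasing sequence $\{x_i\}$. Moreover, $\nu(I)\le K2^{-\gamma l}$ for all $l$ and $I\in\mathcal D_l$.

**B3.** For all $i\ge1$, $\sum_{j\ge i}|\lambda_j|\le\Lambda i^{-r}$.

**B4.** $\rho_n(\delta)\le1/n$.

Bounded variation corresponds to $p=1$, so relays, dead zones and saturations are allowed. The condition on $\nu$ holds with $\gamma=1$ if $\nu$ has a density bounded by a multiple of $(1+x^2)^{-1}$. Below, $C$ denotes constants depending only on $\sigma$, $h_0$ and the constants in B1–B4.

By B1, $h_+(z)\le2k/(\beta\delta n)$. Using also B3, on $\mathcal G$ we have

$$|T_1|\le Ck^2/n,\qquad \Big|\sum_{j>n/2}\lambda_jS_j(m)\Big|\le Ckn^{-r}. \tag{11}$$

It remains to bound $S_j(m)$ for $j\le n/2$. Pick a point $x_I$ in every cell, and put $m_l=\sum_{I\in\mathcal D_l}m(x_I)\mathbb 1_I$ and $m_{-1}=0$. By B2, the $p$th powers of the oscillations of $m$ over the cells of one level sum to at most $M^p$. Writing $m_l-m_{l-1}=\sum_{I\in\mathcal D_l}c_I\mathbb 1_I$, we thus have

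$$\sum_{I\in\mathcal D_l}|c_I|^p\le2M^p,\qquad \int|m-m_l|^p\,d\nu\le KM^p2^{-\gamma l}. \tag{12}$$

In particular $m_l\to m$ $\nu$-almost everywhere, so $S_j(m)=\sum_l\sum_{I\in\mathcal D_l}c_IS_{j,I}$ almost surely.

For fixed $j$ and $I\in\mathcal D_l$, put $y_I=N_{j,I}/k+2^{-l}$. By $N\le k$ and (7),

$$\sum_{I\in\mathcal D_l}y_I\le2,\qquad \|y_I\|_1\le C2^{-\gamma l}. \tag{13}$$

*The case $p<2$.* Let $\vartheta=1/p-1/2>0$ and

$$X_{j,l}=\sum_{I\in\mathcal D_l}|c_I|\sqrt{y_I},\qquad Q_{j,l}=\sum_{I\in\mathcal D_l}|c_I|^py_I .$$

Hölder's inequality with three factors gives

$$X_{j,l}\le Q_{j,l}^{\vartheta}\Big(\sum_I|c_I|^p\Big)^{1/2}\Big(\sum_Iy_I\Big)^{1-1/p}\le CQ_{j,l}^\vartheta .$$

By (12) and (13), $Q_{j,l}\le C$ and $\|Q_{j,l}\|_1\le C2^{-\gamma l}$. Hence $X_{j,l}^4\le CQ_{j,l}^\vartheta$, and Jensen's inequality gives $\|X_{j,l}\|_4\le C2^{-\gamma\vartheta l/4}$. By (5),

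$$|S_j(m)|\le D\sqrt{k(1+\log j)}\sum_{l\ge0}\sqrt{1+l}\,X_{j,l},$$

and the last sum has $\|\cdot\|_4$-norm at most $C$. Summing B3 over dyadic blocks of lags shows that $\sum_{j\ge1}|\lambda_j|\sqrt{1+\log j}\le C$.

Combining these bounds with (8), (9) and (11), we obtain on $\mathcal E$, for either sign rule,

$$|\widehat\Delta-\Delta|\le C\Big(\frac kn+n^{-r}+\frac{|T_2|}k\Big)+\frac{DZ}{\sqrt k},\qquad\text{where }\|Z\|_4\le C. \tag{14}$$

*The case $p\ge2$.* We use the balancing rule. Take the geometric mean of (5) and the trivial bound $|S_{j,I}|\le ky_I$, with weights $2/p$ and $1-2/p$. This gives

$$|S_{j,I}|\le2\sqrt{1+l+\log j}\,(ky_I)^{1-1/p}.$$

Let $L=\lceil\gamma^{-1}\log_2k\rceil$. Applying Hölder's inequality at each level $l\le L$ yields

$$|S_j(m_L)|\le Ck^{1-1/p}\log^{3/2}n .$$

For the remainder,

$$|S_j(m-m_L)|^p\le k^{p-1}\sum_t|w_t|\,|m-m_L|^p(U_{t-j}).$$

Thus (7) and (12) give $\|S_j(m-m_L)\|_2\le\|S_j(m-m_L)\|_p\le Ck^{1-1/p}$. With (8), (9) and (11),

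$$E\{(\widehat\Delta-\Delta)^2\mathbb 1_{\mathcal E}\}\le C\big(k^{-2/p}\log^3n+(k/n)^2+n^{-2r}\big). \tag{15}$$

In both cases the error off $\mathcal E$ is at most $2\log n$ for large $n$. By (6) and B4, this event contributes at most $4(n^{-1}+5e^{-\delta k/8})\log^2n$ to the mean squared error. Using (14) with $D\le2$, or (15), we have proved the following.

*Theorem 2:* Let A1–A3 and B1–B4 hold, and let $n$ exceed a threshold depending only on the constants. If $p<2$ and $k=\lceil n^{2/3}\rceil$, then

$$E(\widehat\Delta-\Delta)^2\le C\big(n^{-2/3}+n^{-2r}\big).$$

If $p\ge2$ and $k=\lceil n^{p/(p+1)}\rceil$, then

$$E(\widehat\Delta-\Delta)^2\le C\big(n^{-2/(p+1)}\log^3n+n^{-2r}\big).$$

If the assumptions hold with the same constants for all $u$ in a bounded interval, integration gives the same rates for the mean integrated squared error on that interval.

Neither $p$ nor $r$ appears in the iid theory, so it is natural to ask whether they must appear here. Let $\mathcal R_n$ be the infimum, over all estimates, of the largest mean squared error among all systems and signals that satisfy A1–A3 and B1–B4 with given constants.

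*Theorem 3:* Let $u=-v=h_0=1/2$, $\beta\le2$, $\delta\le1/25$ and $K\ge107$, the other constants being arbitrary. There is $c>0$ such that, for all large $n$,

$$\mathcal R_n\ge c\big(n^{-2/3}+n^{-2r}+n^{-2/(p+1)}\big).$$

Consequently, Theorem 2 gives the exact minimax order for $p<2$, and the minimax order up to a factor $\log^3n$ for $p\ge2$.

*Proof:* Combine Lemmas 3, 4 and 5 in Appendix B. ■

The term $n^{-2r}$ is already forced by a stationary input and independent Gaussian noise. Our construction for the term $n^{-2/(p+1)}$ uses feedback and state-dependent noise.

Although B2 and B3 cannot simply be dropped for dependent inputs, they can be avoided for iid inputs without knowing which case one is in. Let $\widehat\Delta_0$ and $D_0$ be the quantities in (3) and (5) obtained with fair coin signs. Define $\widetilde\Delta$ as the point of the interval

$$\big[\widehat\Delta_0-D_0^2/\sqrt k,\ \widehat\Delta_0+D_0^2/\sqrt k\big]$$

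closest to $\widehat\Delta$.

*Theorem 4:* Let $k=\lceil n^{2/3}\rceil$. Then $E(\widetilde\Delta-\Delta)^2=O(n^{-2/3})$ in each of the following cases.

(a) A1–A3 and B1–B4 hold with $p<2$ and $r\ge1/3$.

(b) The input is iid with a density bounded away from zero near $u$ and $v$. The noise is white and independent of the input. The function $m$ is bounded and satisfies the Lipschitz inequality in B1, and $\sum_j|\lambda_j|<\infty$.

*Proof:* Throughout, $w_t$, $S_{j,I}$, $N_{j,I}$ and $\mathcal E$ refer to the coin signs.

(a) Projection onto an interval is a contraction, so

$$|\widetilde\Delta-\Delta|\le|\widehat\Delta-\Delta|+\big(|\widehat\Delta_0-\Delta|-D_0^2/\sqrt k\big)_+ .$$

Theorem 2 bounds the first term. For the second, apply (14) on $\mathcal E$, together with $D_0Z-D_0^2\le Z^2/4$ and $\|Z\|_4\le C$. Off $\mathcal E$, use (6) as before.

(b) Let $\mu=\nu$ be the input law and $\delta=1/2$. Put

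$$b=\frac{\mu(B_u)-\mu(B_v)}{\mu(B_u)+\mu(B_v)} .$$

Each $\mu(B_z)$ has the beta law with parameters $k$ and $n/2-k+1$, whose fourth central moment is $O(k^2/n^4)$. On $\mathcal G$ the denominator of $b$ is at least $2k/n$. Hence $\|b\|_4=O(k^{-1/2})$.

Now use the filtration in which the coin $s_t$ is revealed together with $U_t$. Given the past and $|w_t|=1$, the sign $w_t$ has mean $b$. Thus $w_t-b|w_t|$ is a martingale difference.

We have $T_3=\sum_tw_t\psi_t$, where $\psi_t=\bar m+\sum_{j\ge1}\lambda_jm(U_{t-j})$ is bounded and predictable. Splitting $w_t=(w_t-b|w_t|)+b|w_t|$ gives $\|T_3\|_2=O(\sqrt k)$. Then (6), (8), (9) and the bound on $T_1$ in (11) show that

$$E(\widehat\Delta_0-\Delta)^2=O(n^{-2/3}).$$

Let $\Phi'$ be (4) with $S_{j,I}-bN_{j,I}$ in place of $S_{j,I}$. By Hoeffding's lemma, $\exp\{\eta(S_{j,I}-bN_{j,I})-\eta^2N_{j,I}/2\}$ is a supermartingale during the scan, for every real $\eta$. The representation (16) below therefore gives $E\Phi'\le1$. From (17) and $N_{j,I}\le\sqrt{kN_{j,I}}$,

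$$D_0\le2+\sqrt{2\log^+\Phi'}+|b|\sqrt k .$$

Hence $\|D_0\|_4=O(1)$.

On $\mathcal G$ we use $|\widetilde\Delta-\widehat\Delta_0|\le D_0^2/\sqrt k$. Off $\mathcal G$ we use (6) and $|\widetilde\Delta|\le\log n$, which holds because $\widetilde\Delta$ lies between $\widehat\Delta_0$ and $\widehat\Delta$. ■

## VI. Examples

*Gaussian input.* Let the input be stationary Gaussian and independent of the noise. Assume that its one-step prediction variance $s^2$ is positive. Then $U_t=g_t+e_t$, where $g_t$ is predictable and the innovations $e_t$ are iid $N(0,s^2)$.

Condition (2) holds with $\mu$ equal to $(2\pi s^2)^{-1/2}$ times Lebesgue measure on $A$, and with

$$a_t=\min_{x\in A}\exp\{-(x-g_t)^2/(2s^2)\}>0 .$$

By Remark 2, Theorem 1 applies to every $m$ with $E|m(U_t)|<\infty$, however slowly the correlations decay.

Suppose in addition that the covariance at lag $j$ is $O(1/\log j)$, as it is for the usual long memory models. The covariance matrix of $(U_1,\ldots,U_n)$ then has norm $O(n/\log n)$. Gaussian concentration of the Euclidean norm, applied to the inputs and to the innovations, gives $\sum_{t\le n}g_t^2\le C'n$ with probability at least $1-1/n$, for some $C'$.

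On this event each half of the record has at least $n/4$ times with $g_t^2\le4C'$, so B4 holds for some $\delta$. Thus the rate is $n^{-2/3}$ for any $m$ of bounded variation that is Lipschitz at $u$ and $v$, whenever $|\lambda_j|=O(j^{-4/3})$.

Ordinary regression fails even in the simplest such case. Take $m=\operatorname{sgn}$, $\lambda=(1,1,0,\ldots)$, and a standard Gaussian input with lag one correlation $\varrho\in(0,1)$. With $\Psi$ the standard normal distribution function,

$$E\{Y_t|U_t=x\}=\operatorname{sgn}x+2\Psi\big(\varrho x/\sqrt{1-\varrho^2}\big)-1,$$

which is not an affine transform of $m$.

*Closed loop.* Let $U_t=g_t+e_t$, where $g_t$ is any uniformly bounded function of past inputs and outputs, and $e_t$ is a Gaussian dither independent of the past. The controller may be unknown, nonlinear and time varying.

The same $\mu$ works, and $a_t$ is bounded below by a positive constant. For $\nu$ one takes the measure whose density is the upper envelope of the possible conditional densities. All the input conditions of Theorems 1 and 2 then hold, provided that $m$ is $\nu$-integrable.

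## VII. Final Remarks

Under excitation and domination, independence of the input is not needed for nearest neighbor identification of a Hammerstein system. Its removal has a precise cost. Over the class defined by B1–B4, the minimax exponent of the mean squared error is

$$\min\Big\{\frac23,\ 2r,\ \frac2{p+1}\Big\}.$$

We have not determined the exact logarithmic factor for $p\ge2$. We also do not know whether the threshold $p=2$ can be raised for stationary open loop inputs. Uniform convergence and a data-driven choice of $k$ are not treated here.

## Appendix A

*Lemma 1:* Under the balancing rule, $\Phi\le1$ throughout the scan, and $D\le2$.

*Proof:* If $\eta$ is $N(0,1/c)$, then

$$F_c(x,y)=E\exp(\eta x-\eta^2y/2). \tag{16}$$

Since $\cosh\eta\le e^{\eta^2/2}$, it follows that

$$\tfrac12\big[F_c(x+1,y+1)+F_c(x-1,y+1)\big]\le F_c(x,y).$$

The average of the two values compared by the rule is therefore at most the current $\Phi$. Hence a selection cannot increase $\Phi$. Initially $\Phi\le\frac14\sum_jj^{-2}\sum_l2^{-l}<1$.

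Next, let $c=k2^{-l}$ and $0\le y\le k$, and suppose that $F_c(x,y)\le4^{l+1}j^2\phi$. Take logarithms and use $1+y/c\le2^{l+1}$ and $5\log2<4$. This gives

$$x^2\le(y+k2^{-l})\big\{4(1+l+\log j)+2\log^+\phi\big\}. \tag{17}$$

Applying this to each term of (4), with $\phi=1$, proves $D\le2$. ■

*Lemma 2:* Inequality (6) holds for either sign rule.

*Proof:* Let $H$ be a sum of adapted indicators, and let $V$ be the sum of their conditional probabilities. By successive conditioning, $E\exp\{\eta H-(e^\eta-1)V\}\le1$ for every real $\eta$. Taking $\eta=\pm\log2$ gives

$$P\{H\ge2x,\ V\le x\}\le e^{-x/4},\qquad P\{H\le x/2,\ V\ge x\}\le e^{-x/8}.$$

Work outside the event defining $\rho_n(\delta)$. By (2), there are three ways for $\mathcal E$ to fail.

If $R_z<h_-(z)$, then at least $k$ of the first $n/2$ inputs lie within $h_-(z)$ of $z$, while $V\le k/2$. This has probability at most $e^{-k/8}$ for each $z$.

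If $R_z>h_+(z)$, then fewer than $k$ of them lie within $h_+(z)$ of $z$, while $V\ge2k$. This has probability at most $e^{-k/4}$ for each $z$.

Finally, on $\mathcal G$ the events $\{U_t\in B_{z_t}\}$, $t>n/2$, have $V\ge\delta k$, and $N=\min(k,H)$. So $\mathcal G\cap\{N<\delta k/2\}$ has probability at most $e^{-\delta k/8}$. ■

## Appendix B

We use the two-mixture method [13, Ch. 2]. Suppose that $\Delta$ is constant on each of two subfamilies, with values $d$ apart. If mixtures $P,P'$ of their data laws satisfy $\int\min(dP,dP')\ge c$, then $\mathcal R_n\ge cd^2/4$.

The constants are those of Theorem 3. We take $\mu$ to be Lebesgue measure on $A=[-1,1]$, and $\nu$ to be twice Lebesgue measure on $[-1,4]$. Then $\nu(I)\le34\pi2^{-l}\le K2^{-\gamma l}$.

In every construction, the conditional input density on $A$ either vanishes or lies in $[1/4,3/4]$. The latter occurs at least at every third time, and there we take $a_t=1/4$. Thus A3 and B4 hold for large $n$.

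The first bound is classical [14].

*Lemma 3:* $\mathcal R_n\ge cn^{-2/3}$.

*Proof:* Take an iid uniform input on $A$, $\lambda=(1,0,\ldots)$, and iid $N(0,\sigma^2)$ noise. Compare $m=0$ with $m(x)=\alpha(n^{-1/3}-|x-u|)_+$. The Kullback–Leibler divergence is $\alpha^2/(6\sigma^2)$, and $\int\min(dP,dP')$ is at least one half of the exponential of its negative [13, Lemma 2.6]. ■

The next proof uses moment matching, as in [15].

*Lemma 4:* $\mathcal R_n\ge cn^{-2r}$, even when the input is stationary and the noise is iid Gaussian and independent of it.

*Proof:* Fix an integer $Q>1/r$. Let $\mathcal P$ be the space of polynomials of degree at most $Q$, and let $X,X'$ be independent and uniform on $[-1,1]$. The operator $Tf(y)=Ef(y+\kappa X')$ is unit triangular on $\mathcal P$. It is therefore invertible, and it commutes with translations.

For $|x|\le1$, define $q(x,\cdot)\in\mathcal P$ by

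$$E\{q(x,X)f(X)\}=E\{(T^{-1}f)(X+\kappa x)\}\quad\text{for all }f\in\mathcal P. \tag{18}$$

Taking $f=1$ gives $Eq(x,X)=1$. Averaging (18) over $x$ gives $Eq(X',y)=1$ for all $y$. As $\kappa\to0$, $q\to1$ uniformly on $[-1,1]^2$. Fix $\kappa\in(0,1]$ such that $1/2\le q\le3/2$ there.

For $\omega=\pm1$, let the input consist of $n$ interleaved independent stationary Markov chains, with $(U_t,U_{t-n})$ having density $q(\omega x,y)/4$ at $(x,y)$. This input is stationary, has uniform marginals, and has conditional density in $[1/4,3/4]$.

Put $d=\Lambda n^{-r}/2$ and $b=\min(\alpha,M)/4$. Let

$$m(x)=b(1-\omega\kappa d)x\ \text{ on }[-1,1],\qquad \lambda_n=\frac d{1-\omega\kappa d}.$$

Extend $m$ continuously by constants, and set $\lambda_j=0$ for $j\ne0,n$. Then B1–B3 hold for large $n$, and the two values of $\Delta$ differ by $2b\kappa d$.

The $n$ observed pairs are iid, and

$$Y_t=bU_t+bd\,\Xi_t+\varepsilon_t,\qquad \Xi_t=U_{t-n}-\omega\kappa U_t,\quad|\Xi_t|\le2 .$$

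By (18) and commutation with translations, $E\{f(\Xi_t)|U_t\}=E(T^{-1}f)(X)$ for every $f\in\mathcal P$. Thus the first $Q$ conditional moments of $\Xi_t$ do not depend on $\omega$.

Taylor's expansion of the $N(0,\sigma^2)$ density in $L_1$ now shows that the two laws of one pair are at total variation distance $O(d^{Q+1})$. For the whole sample the distance is $O(nd^{Q+1})\to0$. ■

The last construction hides random signs in both the characteristic and the input law, in the spirit of [16].

*Lemma 5:* $\mathcal R_n\ge cn^{-2/(p+1)}$.

*Proof:* *The systems.* Let $\lambda_j=\varrho^j$, with $\varrho\le1/2$ small enough for B3. The noiseless output then satisfies $W_t=\varrho W_{t-1}+m(U_t)$. Given $\mathcal F_{t-1}$ and $U_t$, let $Y_t$ take the values $\pm\sigma$ with mean $W_t$.

Put $h=n^{-1/(p+1)}$, $J=\lceil8nh\rceil$ and $d=c_0h$, where $c_0$ is a small constant. Define

$$\theta(x)=\tfrac14\big[(1-|x-u|/h)_+-(1-|x-v|/h)_+\big].$$

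Divide $(1,2]$ into equal half-open intervals $C_1,\ldots,C_J$. Let $\tau_i$ be the increasing affine map of $(-1,1]$ onto $C_i+1$. For $\omega\in\{0,1\}$ and $\xi\in\{-1,1\}^J$, set

$$m=\omega d\,\theta\ \text{ on }[-1,1],\qquad m=d\xi_i/\varrho\ \text{ on }C_i,\qquad m(\tau_ix)=-\varrho d\,(\xi_i+\omega\theta(x)),$$

and $m=0$ elsewhere.

This function is bounded by $d/\varrho$ and has $O(J)$ monotone pieces. Its $p$-variation is therefore $O(J^{1/p}d/\varrho)=O(c_0/\varrho)$. For small $c_0$, B1 and B2 hold and $|W_t|\le\sigma/2$, so the outputs are well defined and satisfy A1. Also $\Delta=\omega d/2$.

*The input.* For $t\le0$ the input is iid uniform on $(3,4]$, so $W_0=0$. Afterwards it runs in cycles of three steps, using a current index $i$:

1. The input is uniform on $C_i$, which gives $W=d\xi_i/\varrho$.
2. The input is a *probe* $x\in(-1,1]$, which gives $W=d(\xi_i+\omega\theta(x))$.
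3. The input is $\tau_ix$, which returns $W$ to $0$.

The first index is uniform on $\{1,\ldots,J\}$. The index is advanced cyclically after a cycle with $\theta(x)\ne0$, or after $\lceil1/h\rceil$ cycles with the same index. Once all $J$ indices are used up, the input is iid uniform on $[-1,1]$.

For $\omega=1$ the probe is uniform. For $\omega=0$ its conditional density is

$$\frac12\Big(1+\frac{\xi_i\theta(x)}{1+\xi_i\zeta}\Big),\qquad\text{where}\quad \frac{1+\zeta}{1-\zeta}=\prod_t\frac{1+b_tY_t/\sigma^2}{1-b_tY_t/\sigma^2}. \tag{19}$$

The product runs over all earlier outputs observed with the current index, and $b_t=d/\varrho,\,d,\,0$ at steps 1, 2, 3, respectively.

The product has $O(1/h)$ factors, each equal to $\exp O(d/(\varrho\sigma))$. Hence $|\zeta|\le1/2$ for small $c_0$, and (19) is a density with values in $[1/4,3/4]$.

Since $\int\theta=0$, the event $\theta(x)\ne0$ has conditional probability $2h$ at every probe, whatever $\omega$, $\xi$ and the past. The times of advancement are thus independent of the first index, and the current index is uniform at each time. It follows that every $U_t$ has a density bounded by $3/2$ on $[-1,4]$. This verifies A2.

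*The mixtures.* Let $\xi$ be uniformly distributed. All earlier probes with the current index had $\theta(x)=0$. At those probes the input density did not depend on $\xi_i$, and throughout those cycles $W_t=b_t\xi_i$. Data collected with previous indices do not involve $\xi_i$. By Bayes' formula, $\zeta$ is therefore the posterior mean of $\xi_i$ before the probe, for both values of $\omega$.

For $\omega=1$, the probe is uniform and independent of $\xi_i$. The output at step 2 has conditional mean $d\zeta+d\theta(x)$.

For $\omega=0$, the joint conditional density of $(\xi_i,x)$ is

$$\frac{1+\xi_i\zeta}{2}\cdot\frac12\Big(1+\frac{\xi_i\theta(x)}{1+\xi_i\zeta}\Big)=\frac{1+\xi_i(\zeta+\theta(x))}4 .$$

So the probe is again uniform, and the output again has conditional mean $d(\zeta+\theta(x))$.

At step 1 the conditional output mean is $d/\varrho$ times the current posterior mean, and at step 3 it is zero, under both mixtures. Binary outputs are determined in law by their means, and an index is abandoned as soon as $\theta(x)\ne0$. Hence the two mixtures give the same law to the data until the indices run out.

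The expected number of advances by time $n$ is at most $2nh+nh$. By Markov's inequality, the indices run out with probability at most $3/8$. Therefore $\int\min(dP,dP')\ge5/8$, while the two values of $\Delta$ differ by $c_0h/2$. ■
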